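# Uncomputable Jitter Bounds for Perturbed Integer Sampling in Shift-Invariant Spline Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The jitter bound of a shift-invariant space $V\subset L_2(\mathbb R)$ is the supremum of all $\varepsilon$ such that the reproducing kernels at the points $k+\varepsilon_k$ form a Riesz basis for $V$ whenever $\sup_k|\varepsilon_k|\le\varepsilon$. We determine which numbers occur as jitter bounds when $V$ is generated by one continuous, compactly supported, interpolating spline with rational knots and coefficients. They are exactly the numbers in $(0,1/2]$ that are limits of computable nondecreasing sequences of rationals. In particular, there is a piecewise quadratic generator whose jitter bound is an uncomputable number. Every such value below $1/2$ is attained by a space in which all periodic perturbations smaller than $1/2$ are stable. For piecewise linear generators in the same class, no algorithm approximates the jitter bound with a guaranteed error smaller than the trivial one, $1/4$.

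*Keywords:* shift-invariant space, irregular sampling, jitter, Kadec theorem, interpolating function, spline, computability, band matrix

## 1. Introduction

Let $V\subset L_2(\mathbb R)$ have a Riesz basis consisting of the integer translates of a function $\varphi$, and suppose that its elements can be stably recovered from their values at the integers. How far may the sampling points be moved before this property is lost? The answer is a number $\varepsilon^*(\varphi)$, the *jitter bound* of $V$.

Its exact value is known for generators with special structure. It is $1/4$ for the sinc function by Kadec's theorem [12], and $1/2$ for the hat function [9] and the Gaussian [1]. Recently de Dios Pont, Gröchenig, Liehr, Shafkulovska and Taylor [8] obtained the value $1/2$, around a suitable offset, for all continuous integrable totally positive generators. For other generators there are many estimates from below, for example in [6, 9, 14, 17]. Ericsson and Grip [10] derive such estimates from the interpolating generator of $V$ and a preconditioned Schur test, and they point out how hard it can be to obtain good ones.

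Two questions lie behind this work. Can such methods be refined into one that finds $\varepsilon^*(\varphi)$ to any prescribed accuracy? And is it enough to examine periodic perturbations, for which stability reduces to finite determinants?

We show that both answers are negative, already for continuous, compactly supported, interpolating splines with rational data. For this class, a finite test of the type used in [10] certifies every rational number in $[0,\varepsilon^*)$, so the jitter bound can be approximated from below by an algorithm. Theorem 1 says that nothing else restricts its value in $(0,1/2]$, and that periodic perturbations can miss the threshold completely. Theorem 2 reduces the halting problem to distinguishing the jitter bound $1/2$ from an arbitrarily small one. The generators are constructed for this purpose, and we make no claim of uncomputability for any classical space.

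The closest results that we know come from other subjects. The form of Theorem 1 follows Hochman and Meyerovitch's description of the entropies of multidimensional shifts of finite type [11]. The spectral gap of quantum spin chains is undecidable [2], and so is the boundedness of all products of a finite set of matrices [5]. However, the joint spectral radius of such a set is determined by periodic products [3] and can therefore be computed to any accuracy. The difficulty particular to sampling is that each sampling point selects one row of a scalar matrix, independently of all other points, from a continuous curve of rows. No rule relating neighboring rows can be imposed from outside.

Section 2 contains the stability criterion and an encoding of programs by nonnegative series. In Section 3 we state the main theorems and prove them by building such a series into a sampling matrix. Section 4 gives examples, including smooth generators and random jitter.

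### Notation

We write $\mathbb N=\{0,1,\dots\}$ and $l_p=l_p(\mathbb Z)$. The shift is $(Su)_k=u_{k+1}$, and $\pi_j(u)=u_j$. A finite linear combination of the $\pi_j$ is called a *row*.

A *rational spline generator* is a real, continuous, compactly supported, piecewise polynomial function $\varphi$ with finitely many rational knots, rational coefficients and $\varphi(k)=\delta_{0,k}$ for $k\in\mathbb Z$.

A real number is *lower semicomputable* if it is the limit of a computable nondecreasing sequence of rationals. A set $Z\subseteq[0,1]$ is *effectively closed* if $Z=[0,1]\setminus\bigcup_n O_n$ for a computable sequence of open, possibly empty, intervals $O_n$ with rational endpoints.

## 2. Preliminaries

Let $\varphi$ be a rational spline generator. For $f=\sum_ju_j\varphi(\cdot-j)$ and a bounded real sequence $\boldsymbol\varepsilon=(\varepsilon_k)$,

$$f(k+\varepsilon_k)=(T_{\boldsymbol\varepsilon}u)_k\overset{\rm def}=\Gamma(\varepsilon_k)(S^ku),\qquad\text{where}\qquad\Gamma(x)=\sum_j\varphi(x-j)\pi_j.\tag{1}$$

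The band matrix $T_{\boldsymbol\varepsilon}$ is close to the identity when $\sup|\varepsilon_k|$ is small. Integrating over small constant perturbations shows that the translates of $\varphi$ form a Riesz basis for their closed span $V$.

Let $q_x$ be the reproducing kernels of $V$. Then $(q_{k+\varepsilon_k})$ is a Riesz basis for $V$ if and only if $T_{\boldsymbol\varepsilon}$ is invertible on $l_2$ (see [10, Section 2.1]). In this case we call $\boldsymbol\varepsilon$ *stable*. We put

$$\varepsilon^*(\varphi)=\sup\{\varepsilon\ge0:\text{ every }\boldsymbol\varepsilon\in[-\varepsilon,\varepsilon]^{\mathbb Z}\text{ is stable}\}.$$

Then $\varepsilon^*>0$. Also $\varepsilon^*\le1/2$, since two sampling points can coincide when $\varepsilon=1/2$.

### 2.1. A finite test for stability

The following lemma is a standard argument from the theory of limit operators [13]. Condition *iii* is a local version of the preconditioning test [10, (5b)].

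**Lemma 1.** *For a rational spline generator and $0\le\varepsilon<1/2$, the following are equivalent:*

*i. Every $\boldsymbol\varepsilon\in[-\varepsilon,\varepsilon]^{\mathbb Z}$ is stable.*

*ii. No $T_{\boldsymbol\varepsilon}$ with $\boldsymbol\varepsilon\in[-\varepsilon,\varepsilon]^{\mathbb Z}$ annihilates a nonzero bounded real sequence.*

*iii. For some $n$ and all $\varepsilon_{-n},\dots,\varepsilon_n\in[-\varepsilon,\varepsilon]$, there are real $y_{-n},\dots,y_n$ with*

$$\sum_j\Big|\delta_{0,j}-\sum_{|k|\le n}y_k\varphi(k+\varepsilon_k-j)\Big|<\frac12.$$

*Proof.* $i\Rightarrow iii$: Fix $\boldsymbol\varepsilon$ and let $y\in l_2$ be row $0$ of $T_{\boldsymbol\varepsilon}^{-1}$. The displayed sum has a bounded number of nonzero terms, all with $j$ near $\pm n$, and these tend to $0$ as $n\to\infty$. The strict inequality persists in a neighborhood of $\boldsymbol\varepsilon$ in the product topology. Compactness gives one $n$ for all $\boldsymbol\varepsilon$.

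$iii\Rightarrow ii$: A bounded null vector satisfies $|u_0|\le\frac12\|u\|_\infty$. By translation, the same bound holds for every $u_k$.

$ii\Rightarrow i$: There is a $\kappa>0$ with $\|T_{\boldsymbol\varepsilon}u\|_\infty\ge\kappa\|u\|_\infty$ for all $\boldsymbol\varepsilon\in[-\varepsilon,\varepsilon]^{\mathbb Z}$ and $u\in l_\infty$. Otherwise, translation and pointwise limits would produce a nonzero bounded null vector. The path $T_{s\boldsymbol\varepsilon}$, $0\le s\le1$, is norm continuous and starts at the identity. Hence $T=T_{\boldsymbol\varepsilon}$ is invertible on $l_\infty$.

Let $D$ be multiplication by $e^{\tau\min(|k-j|,n)}$. For small $\tau>0$, independent of $j$ and $n$, the operator $DTD^{-1}-T$ has norm at most $\kappa/2$ on $l_\infty$. So the bounded solution of $(Tu)_k=\delta_{j,k}$ satisfies $|u_k|\le(2/\kappa)e^{-\tau|k-j|}$. These solutions are the columns of a bounded right inverse of $T$ on $l_2$, where $T$ is also injective. □

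For rational $\varepsilon$ and fixed $n$, condition *iii* is a first-order statement about the real field, and is decidable by Tarski's theorem [18]. Searching through all such pairs shows that

$$\varepsilon^*(\varphi)\text{ is lower semicomputable.}\tag{2}$$

### 2.2. Programs as sums of squares

Let $\Sigma$ be a finite alphabet. For $\xi,\zeta\colon\Sigma\to\mathbb Q$, rational $\gamma,\sigma\in(0,1/2]$ and words $w\in\Sigma^{\mathbb N}$, consider

$$[\xi]_\gamma(w)=\sum_{n\ge0}\gamma^n\xi(w_n),\qquad K(w)=\sum_{n,m\ge0}\gamma^n\sigma^m\xi(w_n)\zeta(w_{n+m}).\tag{3}$$

A *quadratic series* is a finite sum

$$F(w,t)=P_0(t)+\sum_iP_i(t)K_i(w),\qquad t\in[0,1],\tag{4}$$

where the $K_i$ are as in (3) and the $P_i$ are rational polynomials of degree at most two.

Taking $\sigma=\zeta=1/2$ shows that $[\xi]_\gamma$ is a quadratic series. So is a product $[\xi]_\gamma[\zeta]_\sigma$: split its double sum over $(n,n')$ into the parts $n\le n'$ and $n\ge n'$, and subtract the diagonal.

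Encoding word equations by radix expansions and then squaring is a familiar device in the theory of probabilistic automata; see [4]. We need a version that also reads a real parameter.

**Lemma 2.** *For every effectively closed $Z\subseteq[0,1]$ there is a quadratic series $F\ge0$ such that*

$$Z=\{t\in[0,1]:F(w,t)=0\text{ for some }w\}.$$

*Proof.* We use a finite automaton with an initial state $\mu_0$ and an initial symbol $\nu_0$. On input $x\in\{0,1\}^{\mathbb N}$, its step number $n$ is

$$(\mu_n,\nu_n,x_n)\mapsto(\mu_{n+1},\nu_{2n+1},\nu_{2n+2}),$$

and it stops if this transition is undefined. We first construct such an automaton that runs forever if and only if $\operatorname{val}(x)=\sum_n2^{-n-1}x_n$ belongs to $Z$.

Call $\nu_{2n+1}$ and $\nu_{2n+2}$ the left and right child of $\nu_n$. Generation $m$ consists of the $\nu_n$ with $2^m-1\le n\le2^{m+1}-2$. A symbol carries a stored bit, possibly an end flag, and a subset of a finite set of marks $0,1,2,\dots$. The symbol $\nu_0$ has bit $0$, the flag and no marks.

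By default, the left child inherits the bit and the marks, and has no flag. The right child stores $x_n$, has no marks, and inherits the flag. Thus exactly the last symbol of each generation is flagged. The bits of generation $m$ are the initial $0$ and $x_0,\dots,x_{2^m-2}$, in an order computable from $m$.

For $i\ge1$, regard the number of marks $i$ in a generation as a counter. During one pass through a generation, the automaton can execute any of the following instructions.

- *Increase counter $i$:* put mark $i$ on the right child of the flagged symbol.
- *Test and decrease counter $i$:* do not pass on the first mark $i$ encountered, and record in the state whether there was one.
- *Load:* put mark $0$ on all children.
- *Read:* test and decrease for mark $0$, recording also the bit of the symbol that loses its mark.

The flag tells the automaton when to go to the next instruction. Programs with finitely many counters can carry out every algorithm [15], so we may let the automaton repeat the following round.

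It loads, and then reads until no mark $0$ is left. This gives it the $2^m$ bits of some generation $m$, in order, and $m$ increases from round to round. It recovers $x_0,\dots,x_{2^m-2}$. It stops if the closed dyadic interval determined by these digits is contained in one of $O_0,\dots,O_m$. This happens in some round if and only if $\operatorname{val}(x)\notin Z$.

Now let $\Sigma$ be the set of all transitions $(\mu,\nu,x,\mu',\nu',\nu'')$, and regard the six entries as functions on $\Sigma$. Identify states and symbols with integers in $[0,b)$ and put $\rho=1/(2b)$. A series $\sum k_n\rho^n$ with integers $|k_n|<b$ vanishes only if all $k_n$ vanish. Hence

$$G_1=[\mu-\rho\mu']_\rho-\mu_0\qquad\text{and}\qquad G_2=[\nu]_\rho-[\rho\nu'+\rho^2\nu'']_{\rho^2}-\nu_0$$

both vanish at $w$ exactly when $w$ is the list of transitions of an infinite run. Take $F=G_1^2+G_2^2+([x/2]_{1/2}-t)^2$. □

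## 3. Main results

We state the three theorems first. The construction and the proofs follow in Sections 3.1–3.3.

**Theorem 1.** *A real number $\theta$ is the jitter bound of a rational spline generator if and only if it is lower semicomputable and $0<\theta\le1/2$. For every such $\theta<1/2$, the generator can be chosen piecewise quadratic and with the following properties:*

*(a) Every $\boldsymbol\varepsilon$ with $\sup|\varepsilon_k|<\theta$ is stable.*

*(b) For some $\boldsymbol\varepsilon$ with $\sup|\varepsilon_k|=\theta$, a nonzero $f\in V$ vanishes at all points $k+\varepsilon_k$.*

*(c) Every periodic $\boldsymbol\varepsilon$ with $\sup|\varepsilon_k|<1/2$ is stable.*

By (b), the threshold in these spaces is the same whether one asks for a Riesz basis, for a frame, or only for uniqueness.

**Theorem 2.** *Let $\delta\in(0,1/2)$ be rational. There is a computable sequence of piecewise linear rational spline generators $\varphi_n$, with a common finite set of knots, such that*

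$$\varepsilon^*(\varphi_n)=\tfrac12\ \text{ if the $n$th Turing machine halts},\qquad\varepsilon^*(\varphi_n)\le\delta\ \text{ otherwise.}$$

*Consequently, for no $\tau<1/4$ is there an algorithm that computes $\varepsilon^*(\varphi)$ with error at most $\tau$ for all piecewise linear rational spline generators.*

Both results come from the next theorem. Its second part assumes only a sign condition, which will allow us to join the rows into a continuous curve.

**Theorem 3.** *Let $F\ge0$ be a quadratic series on $\Sigma^{\mathbb N}\times[0,1]$. There are a finite set of* types *$\omega$, among them one* origin type *$o(a)$ for each $a\in\Sigma$, and rows $A_{\omega,t}$ with the following properties. Only finitely many coefficients of $A_{\omega,t}$ are not identically zero in $t$. They are rational polynomials of degree at most two, and are constant unless $\omega$ is an origin type. Moreover:*

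*i. If $F(w,t)=0$, there are a nonzero $u\in l_2$ and types $\omega_k$ such that $A_{\omega_k,t}(S^ku)=0$ for all $k$. Here $\omega_0=o(w_0)$, and no other $\omega_k$ is an origin type.*

*ii. Suppose that a nonzero bounded real sequence $u$, types $\omega_k$ and numbers $t_k\in[0,1]$ satisfy*

$$u_k\,A_{\omega_k,t_k}(S^ku)\le0\qquad\text{for all }k\in\mathbb Z.\tag{5}$$

*Then $\omega_k$ is an origin type for exactly one $k$. For this $k$, $F(w,t_k)=0$ for some $w$.*

### 3.1. Construction of the rows

We write a word $w$ into the signs of a sequence that decays slowly in both directions. Each row compares its argument with a short piece of such a sequence. Small corrections at special sites store the terms of (3), and the row at the origin adds them up.

Let $\Sigma=\{1,\dots,p\}$. Index the $K_i$ in (4) by $i=2,\dots,R+1$, and denote their data by $\gamma_i,\sigma_i,\xi_i,\zeta_i$.

*Sign patterns*

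Put $h=2p+R+3$ and $\ell=h+2p+4$. With exponents denoting repetition, define

$$U(a)=(+)^a(-)(+)^{p+1-a},\qquad B(a)=U(a)\,(-)^h\,U(a).$$

The *block* $B(a)$ has length $\ell$. For $w\in\Sigma^{\mathbb N}$, let $s^w_k=+$ for $k<0$, and let $s^w_0s^w_1\cdots=B(w_0)B(w_1)\cdots$. We think of $s_k^w$ as lying between the sites $k$ and $k+1$.

Put $y=p+2$. For $n\ge0$ and $2\le i\le R+1$, the site $\ell n+y+i$ is called a *register* with label $(i,w_n)$.

The *types* are the windows $\omega^w_k=(s^w_{k+j})_{-\ell\le j<\ell}$, and the origin types are $o(a)=(+)^\ell B(a)$. In an arbitrary sequence of types $(\omega_k)$, we say that $\omega_k$ *assigns* its $j$th sign $\omega_k(j)$ to position $k+j$. There is a *conflict at $k$* if $\omega_k$ and $\omega_{k+1}$ assign different signs to some position.

**Lemma 3.**

*i. Whether a site of $s^w$ is a register, and with which label, can be read from the $\ell$ signs on its left, and also from the $\ell$ signs on its right. Hence a type determines this information for all its sites $|j|\le\ell$.*

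*ii. Let $\omega_k$ be an origin type, and suppose that there is no conflict at $k+j$ for $0\le j<n$, where $n\le\infty$. Then for some $w$, $\omega_{k+j}=\omega^w_j$ for all integers $0\le j\le n$. In particular, there is a conflict between any two occurrences of origin types.*

*iii. If $(\omega_k)$ has no conflicts and no origin types, then either all assigned signs are $+$, or some left half-line consists of blocks.*

*Proof.* In $s^w$, the pattern $+--$ occurs only at the start of a run $(-)^h$, and $--+$ only at its end. So a site is a register with label $(i,a)$ if and only if it is preceded by $U(a)(-)^i$, and also if and only if it is followed by $(-)^{h-i}U(a)$. This proves *i*.

For the same reason, a word $B(a)$ occurs in $s^w$ only as one of its blocks. Hence, within any type, a block is followed by a block or by an initial part of one, and $\omega_j^w$ is an origin type only for $j=0$. Since a type is two blocks long, *ii* follows by induction over the blocks.

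For *iii*, suppose that a minus sign is assigned to position $k$. Then $\omega_k$ contains a whole block. The type centered at the start of a block is either an origin type or of the form $B(a')B(a)$. So the blocks continue indefinitely to the left. □

*Profiles*

Put $\beta=(2/3)^{1/(3\ell)}$. Let $\eta>0$ be a small rational number with $r\overset{\rm def}=1+\eta\le\beta^{-1/2}$. From now on, $C$ denotes constants that depend only on the data of $F$, and in particular **not on $\eta$**. We shall require finitely many times that $C\eta$ is small.

Let $r_+=r$ and $r_-=-1/r$, and define

$$\psi^w_0=1,\qquad\psi^w_{k+1}=r_{s^w_k}\psi^w_k\quad(k\in\mathbb Z).$$

The same recursion defines $\psi^\omega_j$ for a type $\omega$ and $|j|\le\ell$. Note that $1/2\le r^{-\ell}\le|\psi^\omega_j|\le r^\ell\le2$. Each block multiplies $\psi^w$ by $\lambda=(-1)^hr^{2p-h}$, and $r^{-\ell}\le|\lambda|<1$. Thus $\psi^w$ decays exponentially in both directions.

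For bounded sequences we use the one-sided seminorms

$$\|c\|_{(k)}=\sup_{j\ge0}\beta^{2j}|c_{k+j}|.$$

For $0<\rho\le1/2$ they satisfy

$$\|(\rho/\lambda)S^\ell c\|_{(k)}\le\tfrac34\|c\|_{(k)}.\tag{6}$$

*Registers*

For $a\in\Sigma$ put

$$D_a(c)=\frac{c_{y+h+a+1}-r\,c_{y+h+a}}{(r-r_-)\,r^{p+a}\,r_-^h}.$$

This functional detects the minus sign in the second copy of $U(a)$. Indeed, $D_a(S^{\ell n}\psi^w)$ equals $\lambda^n$ if $w_n=a$, and $0$ otherwise. Define

$$N_{i,a}(c)=\xi_i(a)\sum_{m\ge0}(\sigma_i/\lambda)^m\sum_{a'\in\Sigma}\zeta_i(a')D_{a'}(S^{\ell m-y-i}c),$$

$$M_t(c)=\eta P_0(t)c_0+\sum_iP_i(t)\sum_{n\ge0}(\gamma_i/\lambda)^n\big(c_{\ell n+y+i}-r_-^i\,c_{\ell n+y}\big).$$

Both functionals involve only nonnegative indices, so (6) gives

$$|N_{i,a}(c)|+|M_t(c)|\le C\|c\|_{(0)}.\tag{7}$$

For a type $\omega$ and $|j|\le\ell$, put $E_{\omega,j}(c)=c_j-\eta N_{i,a}(S^jc)$ if site $j$ of $\omega$ is a register with label $(i,a)$, and $E_{\omega,j}(c)=c_j$ otherwise.

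Let $c^w$ equal $\psi^w$ except at the registers, where

$$c^w_{\ell n+y+i}=\psi^w_{\ell n+y+i}+\eta\lambda^n\xi_i(w_n)\sum_{m\ge0}\sigma_i^m\zeta_i(w_{n+m}).$$

When $N_{i,a}$ is applied at a register of $s^w$ with label $(i,a)$, it reads no register. Therefore

$$E_{\omega^w_k,j}(S^kc^w)=\psi^w_{k+j},\qquad M_t(c^w)=\eta F(w,t),\qquad\|c^w\|_{(k)}\le C|\psi^w_k|.\tag{8}$$

*The rows*

Let

$$\Pi=\prod_\rho\big(I-(\rho/\lambda)^LS^{\ell L}\big),$$

where $\rho$ runs through the $\gamma_i$ and $\sigma_i$. By (6), we can choose $L$ so large that $\|\Pi u-u\|_{(k)}\le\eta\|u\|_{(k)}$ for all $u$ and $k$. Each factor is invertible on $l_2$.

Put $m_{\pm1}=4\ell^3$ and $m_j=1$ for $2\le|j|\le\ell$. Let $\iota(\omega)$ be $1$ for origin types and $0$ otherwise. With $c=\Pi u$, define

$$A_{\omega,t}(u)=\sum_{0<|j|\le\ell}m_j\Big(|\psi^\omega_j|E_{\omega,0}(c)-\operatorname{sgn}(\psi^\omega_j)E_{\omega,j}(c)\Big)+\eta\,\iota(\omega)M_t(c).\tag{9}$$

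The infinite sums in $N_{i,a}$ and $M_t$ are expansions of operators $(I-(\rho/\lambda)S^\ell)^{-1}$, and $I-(\rho/\lambda)S^\ell$ divides $\Pi$ as a polynomial in $S$. Hence $A_{\omega,t}$ is a row with coefficients of the kind stated in Theorem 3.

### 3.2. Proof of Theorem 3

For *i*, take $u=\Pi^{-1}c^w$ and $\omega_k=\omega_k^w$. By (8), every term in (9) vanishes.

For *ii*, assume (5), and put

$$c=\Pi u,\qquad(Ex)_k=E_{\omega_k,0}(S^kx),\qquad d=Ec.$$

By (7), $\|Ex-x\|_{(k)}\le C\eta\|x\|_{(k)}$ for bounded $x$. Hence, for small $\eta$,

$$\|x\|_{(k)}\le2\|Ex\|_{(k)}\qquad\text{and}\qquad\|u-d\|_{(k)}\le C\eta\|d\|_{(k)}.\tag{10}$$

The sequence $d$ is thus bounded, real and nonzero.

Write $\psi_{k,j}=\psi_j^{\omega_k}$, $\iota_k=\iota(\omega_k)$ and $A_k=A_{\omega_k,t_k}(S^ku)$. We measure the deviation of $d$ from the assigned profiles by

$$\Delta_{k,j}=d_{k+j}-\psi_{k,j}d_k,\qquad Q_k=\sum_{0<|j|\le\ell}m_j\frac{\Delta_{k,j}^2}{|\psi_{k,j}|},\qquad e_k=\sum_{j\ge-\ell}\beta^jQ_{k+j}^{1/2}.$$

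The main task is to prove that all $Q_k$ vanish.

*Step 1: Local estimates.* We have $|\Delta_{k,j}|\le CQ_k^{1/2}$. Iterating this with $j=1$ gives

$$|d_{k+j}|\le r^j\Big(|d_k|+C\sum_{0\le i<j}Q_{k+i}^{1/2}\Big),\qquad j\ge0.$$

Together with the bounds on $\Delta_{k,j}$ for negative $j$, this yields

$$\|d\|_{(k)}+\|d\|_{(k-\ell)}\le C(|d_k|+e_k).\tag{11}$$

Suppose that there is a conflict at $l$, concerning position $i$. Then both $d_{i+1}-r_+d_i$ and $d_{i+1}-r_-d_i$ are bounded by $C(Q_l+Q_{l+1})^{1/2}$. Since $r_+-r_-\ge2$, so is $d_i$. The bounds on $\Delta_{l,j}$ then give

$$\max_{|j|\le\ell}d_{l+j}^2\le C(Q_l+Q_{l+1})\qquad\text{if there is a conflict at }l.\tag{12}$$

Call $k$ *clean* if there is no conflict at any $l$ with $k-\ell\le l<k+\ell$. By (11) and (12),

$$\|d\|_{(k-\ell)}\le Ce_k\qquad\text{if $k$ is not clean.}\tag{13}$$

If $k$ is clean and $|j|\le\ell$, then $\omega_k$ and $\omega_{k+j}$ agree at all positions to which both assign a sign. By Lemma 3.*i*, this gives

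$$E_{\omega_k,j}(S^kc)=d_{k+j}\quad\text{and}\quad\psi_{k,j}\psi_{k+j,-j}=1\qquad\text{if $k$ is clean.}\tag{14}$$

Next we claim that

$$d_kA_k\le C\eta e_k^2\qquad\text{for all }k.\tag{15}$$

If $u_kd_k>0$, then $d_kA_k\le0$ by (5). Otherwise, (10) and (11) give

$$|d_k|\le|d_k-u_k|\le C\eta(|d_k|+e_k),$$

so $|d_k|\le C\eta e_k$. In that case also $|A_k|\le C\|c\|_{(k-\ell)}\le Ce_k$, and (15) follows.

*Step 2: The origin rows.* We show that if $\iota_k=1$, then for some $w$,

$$|M_{t_k}(S^kc)-\eta d_kF(w,t_k)|\le Ce_k.\tag{16}$$

We may assume that $k=0$. Let $n\ge0$ be the first site with a conflict, or $n=\infty$ if there is none. Take $w$ from Lemma 3.*ii*, and put $b_j=r^j\sum_{i=0}^jQ_i^{1/2}$.

For $0\le j\le n$, iteration gives $|d_j-d_0\psi_j^w|\le Cb_j$, and $(Ec^w)_j=\psi_j^w$ by (8).

For $j>n$, we use this estimate at $n$ and (12) with $l=n$, and continue the iteration. We obtain $|d_j|+|d_0\psi_j^w|\le Cb_j$. Moreover $|(Ec^w)_j|\le C|\psi_j^w|$ by (7) and (8).

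In both cases $|d_j-d_0(Ec^w)_j|\le Cb_j$. Since $\beta^{2j}b_j\le e_0$, (10) gives

$$\|c-d_0c^w\|_{(0)}\le2\|d-d_0Ec^w\|_{(0)}\le Ce_0.$$

Now (16) follows from (7) and (8).

*Step 3: An almost increasing flux.* Put

$$H_k=\sum_{0<|j|\le\ell}m_j\big(|\psi_{k,j}|d_k-\operatorname{sgn}(\psi_{k,j})d_{k+j}\big).$$

The difference $A_k-H_k-\eta\iota_kM_{t_k}(S^kc)$ vanishes for clean $k$, by (14). For other $k$, its modulus is at most $C\eta e_k$ by (7), (10) and (13), and also $|d_k|\le Ce_k$. Combining this with (15), (16) and $F\ge0$, we get

$$d_kH_k\le C\eta e_k^2+C\eta\,\iota_k|d_k|e_k.\tag{17}$$

Define

$$\Theta_{k,j}=\frac{d_{k+j}^2}{|\psi_{k,j}|}-|\psi_{k,j}|d_k^2=2\operatorname{sgn}(\psi_{k,j})\,d_k\Delta_{k,j}+\frac{\Delta_{k,j}^2}{|\psi_{k,j}|},\tag{18}$$

$$J_k=\sum_{j=1}^\ell m_j\sum_{l=k-j}^{k-1}\Theta_{l,j}.$$

Expanding the squares in $Q_k$, as in the ground state representation of a Jacobi matrix, gives the first of the identities

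$$\sum_{0<|j|\le\ell}m_j\Theta_{k,j}=Q_k-2d_kH_k,\qquad J_{k+1}-J_k=\sum_{j=1}^\ell m_j(\Theta_{k,j}-\Theta_{k-j,j}).$$

The second follows from the definition of $J_k$.

For clean $k$, (14) gives $\Theta_{k-j,j}+\Theta_{k,-j}=0$. For other $k$, this sum has modulus at most $C\eta e_k^2$, by (13) and because every $|\psi_{l,j}|$ is within $C\eta$ of $1$. So (17) implies

$$J_{k+1}-J_k\ge Q_k-C\eta e_k^2-C\eta\,\iota_k|d_k|e_k.\tag{19}$$

*Step 4: The last term in (19).* Put

$$\bar J=\sup_k|J_k|,\qquad Y=\bar J+\sup_kQ_k,\qquad\bar\Theta=\sup_k|\Theta_{k,1}|.$$

These numbers are finite since $d$ is bounded. We claim that

$$|d_k|e_k\le CY\qquad\text{for all }k.\tag{20}$$

Let $k$ be clean and put $v_i=d_{k+i}/\psi_{k,i}$. For $|j|\le\ell$ and $-\ell\le i<\ell$,

$$\Theta_{k,j}=|\psi_{k,j}|(v_j^2-v_0^2),\qquad\Theta_{k+i,1}=|\psi_{k,i}\psi_{k,i+1}|(v_{i+1}^2-v_i^2).$$

Telescoping gives $|\Theta_{k,j}|\le\ell r^\ell\bar\Theta\le2\ell\bar\Theta$. If $k$ is not clean, then $|\Theta_{k,j}|\le CY$ by (13).

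Now $J_{k+1}$ consists of $4\ell^3\Theta_{k,1}$ and at most $\ell^2$ further terms of weight $1$. Therefore

$$4\ell^3\bar\Theta\le Y+\ell^2(2\ell\bar\Theta+CY).$$

It follows that $\bar\Theta\le CY$, and hence $|\Theta_{k,j}|\le CY$ for all $k$ and $j$. By (18), $|d_k|Q_k^{1/2}\le CY$.

Finally, the bound on $\Delta_{l,1}$ gives $|d_k|\le r^{|j|}(|d_{k+j}|+C|j|Y^{1/2})$ for all $j\in\mathbb Z$. Thus

$$|d_k|Q_{k+j}^{1/2}\le Cr^{|j|}(1+|j|)Y.$$

Since $\beta r\le\beta^{1/2}<1$, summation proves (20).

*Step 5: The flux vanishes.* By the Cauchy–Schwarz inequality, $e_k^2\le C\sum_{j\ge-\ell}\beta^jQ_{k+j}$. So for integers $a\le b$,

$$\sum_{a\le k<b}e_k^2\le C\sum_{a\le k<b}Q_k+CY.$$

Sum (19) and use (20). For small $\eta$ we obtain

$$J_b-J_a\ge\frac12\sum_{a\le k<b}Q_k-C\eta Y\qquad\text{whenever }\sum_{a\le k<b}\iota_k\le2.\tag{21}$$

The case $b=a+1$ gives $Y\le5\bar J+C\eta Y$, and hence $Y\le6\bar J$.

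Suppose that $\bar J>0$, and choose $k_0$ with $|J_{k_0}|\ge(1-\eta)\bar J$. Assume first that $J_{k_0}>0$.

If there is a conflict at some $l\ge k_0$, take the first one. By Lemma 3.*ii*, (21) applies with $a=k_0$ and with both $b=l$ and $b=l+2$. It gives

$$|J_l|\ge(1-C\eta)\bar J\qquad\text{and}\qquad Q_l+Q_{l+1}\le C\eta\bar J.\tag{22}$$

But $|J_l|\le C(Q_l+Q_{l+1})$ by (12). For small $\eta$, this is a contradiction.

If there is no such conflict, (21) applies with $a=k_0$ and every $b\ge k_0$. Then $J_b\ge\bar J/2$ for all these $b$, and $\sum_{k\ge k_0}Q_k<\infty$. Since $d$ is bounded, the latter fact and (18) give $J_b\to0$. This is again a contradiction.

Assume now that $J_{k_0}<0$. If there is a conflict at some $l\le k_0-2$, take the last one. Then (21) with $a=l$ and $b=k_0$ gives (22), which is impossible. If there is none, (21) with $b=k_0$ gives $J_a\le-\bar J/2$ for all $a\le k_0$, and $\sum_{k<k_0}Q_k<\infty$. This contradicts (18) as before.

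Hence $\bar J=0$, and so $Y=0$.

*Step 6: Conclusion.* All $Q_k$ and $e_k$ vanish. Thus $d_{k+1}=r_{\omega_k(0)}d_k$ for all $k$, and $d$ has no zeros. By (12), there are no conflicts.

In both alternatives of Lemma 3.*iii*, $d$ would be unbounded. So some $\omega_k$ is an origin type, and by Lemma 3.*ii* there is only one such $k$. At this site $H_k=0$, and (14) and (16) give $A_k=\eta^2d_kF(w,t_k)$ for some $w$. By (15), $d_k^2F(w,t_k)\le0$. Therefore $F(w,t_k)=0$. □

### 3.3. From rows to generating functions

Let $\Gamma(x)=\sum_{|j|\le W}\Gamma_j(x)\pi_j$, $|x|\le1/2$, be a continuous piecewise polynomial curve with rational data, such that $\Gamma(0)=\pi_0$ and $\Gamma(\pm1/2)=0$. Then

$$\varphi(x-j)=\Gamma_j(x),\qquad|x|\le\tfrac12,\quad j\in\mathbb Z,\tag{23}$$

with $\Gamma_j=0$ for $|j|>W$, defines a rational spline generator whose curve in (1) is $\Gamma$.

*Proof of Theorem 1.* Necessity follows from (2) and the bounds $0<\varepsilon^*\le1/2$. The value $1/2$ is attained by $\varphi(x)=\max(1-2|x|,0)$, for which $T_{\boldsymbol\varepsilon}$ is diagonal when $\sup|\varepsilon_k|<1/2$.

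Let $\theta\in(0,1/2)$ be lower semicomputable. Then $Z=[\theta,1]$ is effectively closed. Take $F$ from Lemma 2 and the rows from Theorem 3. Choose $w$ with $F(w,\theta)=0$, and rationals $\alpha,\alpha'$ with $0<\alpha<\theta<\alpha'<1/2$. List all types as $\omega^{(1)},\dots,\omega^{(N)}$, with $\omega^{(N)}=o(w_0)$. Define $\Gamma$ as follows.

- On $[-1/2,0]$, let $\Gamma(x)=(1+2x)\pi_0$.
- On $[0,\alpha]$, let $\Gamma$ be the polygonal path with equally spaced knots through
$$\pi_0,\ A_{\omega^{(1)},\alpha},\ \pi_0,\ A_{\omega^{(2)},\alpha},\ \dots,\ \pi_0,\ A_{\omega^{(N)},\alpha}.$$
- On $[\alpha,\alpha']$, let $\Gamma(x)=A_{\omega^{(N)},x}$.
- On $[\alpha',1/2]$, let $\Gamma$ go linearly to $0$.

The generator (23) is piecewise quadratic. For each $|x|<1/2$ we can fix a representation

$$\Gamma(x)=\tau\pi_0+\tau'A_{\omega(x),t(x)},\qquad\tau,\tau'\ge0,\quad\tau+\tau'>0,\quad0\le t(x)\le\max(\alpha,x).$$

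So if all $|\varepsilon_k|<1/2$, a real null vector of $T_{\boldsymbol\varepsilon}$ satisfies (5) with $\omega_k=\omega(\varepsilon_k)$ and $t_k=t(\varepsilon_k)$.

(a) If $\sup|\varepsilon_k|\le\varepsilon<\theta$, then no $t_k$ belongs to $Z$. By Theorem 3.*ii*, there is no nonzero bounded real null vector. Lemma 1 gives stability.

(b) Take $u$ and $(\omega_k)$ from Theorem 3.*i*, with $t=\theta$. Put $\varepsilon_0=\theta$. For $k\ne0$, choose $\varepsilon_k\in[0,\alpha]$ with $\Gamma(\varepsilon_k)=A_{\omega_k,\alpha}=A_{\omega_k,\theta}$. Then $T_{\boldsymbol\varepsilon}u=0$. Together with (a), this shows that $\varepsilon^*(\varphi)=\theta$.

(c) For periodic $\boldsymbol\varepsilon$, the matrix $T_{\boldsymbol\varepsilon}$ is a block convolution with a continuous symbol. If it is not invertible, the symbol is singular somewhere on the unit circle. This produces a nonzero bounded null vector, which can be taken real. By Theorem 3.*ii*, the periodic sequence $\omega(\varepsilon_k)$ then has an origin type at exactly one index. This is impossible. □

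*Proof of Theorem 2.* Remove from $[0,1]$ the intervals $(2^{-n-1},2^{-n+1})$ for all $n$ such that the $n$th machine halts. The remaining set $Z$ is effectively closed, and $2^{-n}\in Z$ if and only if that machine does not halt. Fix the rows given by Lemma 2 and Theorem 3 for this one set $Z$.

On $[0,\delta]$, let $\Gamma$ be the polygonal path with equally spaced knots that starts at $\pi_0$, visits all rows $A_{\omega,2^{-n}}$ in a fixed order, and returns to $\pi_0$ after each. Extend it linearly to $0$ at $\pm1/2$, and define $\varphi_n$ by (23). The knots do not depend on $n$. The values at the knots are fixed rational polynomials in $2^{-n}$, so the sequence is computable.

If $2^{-n}\notin Z$, the argument for (a) applies to every $\varepsilon<1/2$. If $2^{-n}\in Z$, Theorem 3.*i* gives an unstable sequence in $[0,\delta]^{\mathbb Z}$.

Finally, an algorithm with error at most $\tau<1/4$, applied to these generators with $\delta<1/2-2\tau$, would decide the halting problem. □

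## 4. Examples

### 4.1. Particular jitter bounds

Theorem 1 applies to every computable number in $(0,1/2)$, such as $1/\pi$. It also applies to

$$\theta=\sum_{n\ge0\,:\ \text{machine }n\text{ halts}}4^{-n-1}.$$

For this value we get a single piecewise quadratic function, specified by finitely many rational numbers, such that the base four digits of its jitter bound solve the halting problem. For this generator, the test in Lemma 1 gives lower bounds that converge to $\varepsilon^*$, but no computable sequence of upper bounds does so.

### 4.2. Smooth generators that reproduce constants

The generators above have corners and vanish at all half-integers. Neither feature is essential.

**Corollary 1.** *Let $0<\theta<\theta'<1/2$ with $\theta$ lower semicomputable, and let $n\in\mathbb N$. There is a rational spline generator $\varphi\in C^n$ with $\sum_k\varphi(\cdot-k)=1$ for which (a) and (b) of Theorem 1 hold, and for which every periodic $\boldsymbol\varepsilon$ with $\sup|\varepsilon_k|\le\theta'$ is stable.*

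*Proof.* Let $\mathbf 1$ be the constant sequence $1$. In (9), replace $M_t(c)$ by

$$M_t(c)-M_t(\mathbf 1)\,\frac{c_{y+1}-r_-c_y}{1-r_-}.$$

The correction vanishes on every $c^w$, so (7), (8) and the proof of Theorem 3 remain valid. Now $A_{\omega,t}(\mathbf 1)$ does not depend on $t$. It is positive, since otherwise $u=\mathbf 1$ and a constant sequence of types would contradict Theorem 3.*ii*. Divide each row by this number.

Define $\Gamma$ on $[0,\alpha']$ as before, with $\alpha'>\theta'$. Let $\Gamma=\pi_0$ on $[-1/2,0]$, and let $\Gamma$ go linearly to $\pi_1$ on $[\alpha',1/2]$. Then (23) again defines a continuous generator, and its translates sum to $1$.

To obtain smoothness, replace $\Gamma$ by $\Gamma\circ\chi$. Here $\chi$ is a nondecreasing $C^n$ spline with rational data that equals the identity near $\theta$ and equals $x_0$ near each knot $x_0$ of $\Gamma$, including $0$ and $\pm1/2$. Such a $\chi$ is obtained by convolving a piecewise linear function with a narrow centered B-spline. The arguments for (a), (b) and (c) apply on $[-\alpha',\alpha']$ as before. □

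For $n\ge3$, the function $\check g=\varphi/(2\pi\operatorname{sinc})$ is $C^2$ with compact support. Hence $g\in L_1$, $\int g=1$ and $\widehat\varphi=\chi_{[-\pi,\pi]}*g$, in the normalization of [10]. Uncomputable jitter bounds therefore occur within the class covered by the sampling theorem of Ericsson and Grip [10, Theorem 5].

### 4.3. Random jitter

The sequence in Theorem 1(b) is very special. Nevertheless, the same threshold governs random perturbations, by the pseudo-ergodicity argument of Davies [7].

**Corollary 2.** *Let $\varphi$ satisfy (a) and (b) of Theorem 1, and let the $\varepsilon_k$ be independent and uniformly distributed on $[-\varepsilon,\varepsilon]$. If $\varepsilon<\theta$, then $(q_{k+\varepsilon_k})$ is a Riesz basis for $V$. If $\varepsilon\ge\theta$, then almost surely it is not a frame for $V$.*

*Proof.* The first statement is (a). For the second, take $\boldsymbol\varepsilon^0$ and a nonzero null vector $u\in l_2$ from (b). Almost surely, some translates $S^{k_n}\boldsymbol\varepsilon$ converge pointwise to $\boldsymbol\varepsilon^0$. The corresponding band matrices converge strongly, so $\|T_{\boldsymbol\varepsilon}S^{-k_n}u\|_2\to0$. Hence there is no lower frame bound. □

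The same argument applies to the finite sets of rows in the proof of Theorem 2. Form a doubly infinite band matrix by drawing its rows independently and uniformly from a given finite set of rational rows, each shifted to the diagonal. It is undecidable whether this matrix is almost surely invertible on $l_2$, even for one fixed bandwidth. For finite matrices with independently varying entries, the related problem of robust invertibility is decidable, although NP-hard [16].
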